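# HOW WELL CAN THE ACCURACY OF A $C_L$ CHOICE BE ESTIMATED? A SHARP BOUND IN GAUSSIAN SPLINE OR PERIODIC KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard (2010) showed that randomization consistently estimates the accuracy of bandwidths of cross-validation type, at a fixed curve whose smoothness matches the order $k$ of the kernel. We determine what any method can achieve when the guarantee must be uniform, or when the curve is slightly rougher.

We consider Mallows' $C_L$ choice of $h\in[n^{-1+\epsilon},n^{-\epsilon}]$, with $\epsilon$ small, Gaussian errors of known variance and unweighted loss. The smoother is a smoothing spline, or a periodic kernel smoother with a regular, strictly decreasing transfer function. Accuracy is measured by one plus the normalized expected excess loss, or by one plus the expected error on the scale $h^{-1/2}$. Over a Sobolev ball of order $\beta\in[0,k]$, the smallest factor within which either quantity can be estimated, with probability tending to one, is

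$$\exp\Big\{(1+o(1))\sqrt{\tfrac{\gamma}{2}\log n\,\log\log n}\Big\},\qquad \gamma=\min\Big(\frac1{2\beta+1},\,1-\epsilon\Big).$$

An explicit estimate attains it. In the periodic case, every method also fails at some fixed curve, once the $(k-1)$th derivative is allowed any modulus of continuity weaker than Lipschitz.

**Key words:** $C_L$ criterion, Kernel regression, Minimax lower bound, Ordered smoothers, Risk regret, Smoothing spline.

## 1. Introduction

A data-driven bandwidth may be far from the best one, so its user would like an estimate of the error. Girard (2010) obtained such estimates by repeatedly minimizing a randomized selection criterion. An attraction of his theory is that it needs no more smoothness than the usual limit theory of cross-validation. His Remarks 8.1–8.3 raise the questions of its scope and of its rate of convergence.

This paper gives limits that apply to every accuracy estimate, randomized or not. In the setting below there is no uniform rate of convergence: the best uniform error factor tends to infinity. It does so more slowly than any power of $n$, even without smoothness, and we find its logarithm to first order.

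### 1.1. Background and definitions

Let $y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, with error variance $\sigma^2$, and let $A_h\mathbf y$ be a linear estimate of $\mathbf m=(m(x_i))$. The loss and the criterion of Mallows (1973) are

$$\Delta(h)=n^{-1}\|A_h\mathbf y-\mathbf m\|^2,\qquad \mathrm{CL}(h)=n^{-1}\|(I-A_h)\mathbf y\|^2+2\sigma^2n^{-1}\operatorname{tr}A_h .$$

Their minimizers over $H_n=[n^{-1+\epsilon},n^{-\epsilon}]$ are denoted by $\hat h_0$ and $\hat h$.

Take a second order kernel and a fixed $C^2$ curve, and let $h_0$ minimize $E\Delta$. Then $\hat h-\hat h_0$ is asymptotically normal with variance of order $h_0^3$, and the excess loss is of order $1/n$. See Härdle, Hall and Marron (1988), abbreviated HHM, and Girard (1998). These are the two errors whose sizes Girard (2010) estimates. Accordingly we put

$$R_n^{\rm loss}=1+\frac n{\sigma^2}E\big[\Delta(\hat h)-\Delta(\hat h_0)\big],\qquad R_n^{\rm band}=1+E\big|\hat h^{-1/2}-\hat h_0^{-1/2}\big| ,$$

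and write $R_n$ for either one. Both normalized errors are of order one in probability in the regular case. The added 1 means that we do not ask to resolve smaller errors.

### 1.2. Results and plan of the article

Section 2 states the assumptions and three theorems. The first is an explicit approximation of $\log R_n$ that needs no smoothness (Sections 3 and 4). The second is the sharp minimax bound of the abstract (Sections 5 and 6).

The third concerns fixed periodic curves (Section 7). Under any modulus of continuity for $m^{(k-1)}$ weaker than Lipschitz, neither $R_n$ nor the law of $\hat h/\hat h_0$ can be estimated consistently at every curve. Section 8 discusses the scope of these results.

### 1.3. Heuristics

Consider a bandwidth at distance $r$ from $h_0$ on the scale $h^{-1/2}$, whose risk is larger by $d$ standard deviations. It is preferred to $h_0$ with probability about $e^{-d^2/2}$, and this costs about $r$. So $\log R_n$ should be close to the largest value of $\log r-d^2/2$.

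Since $r$ can be as large as $n^{\gamma/2}$, values of $d$ up to $\sqrt{\gamma\log n}$ matter. An error $\mu$ in $d$ becomes an error $\mu d$ in $\log R_n$. There is room for almost $\log n$ such competitors on separate frequency bands, so one of them can be moved by nearly $\mu=\sqrt{2\log\log n}$ without being detected. The best that an estimate can do is to halve the resulting gap.

### 1.4. Comparison with earlier work

Hall and Marron (1987) and Hall and Johnstone (1992) give lower bounds for estimating the optimal bandwidth. Nachum, Urbanke and Weinberger (2026) study the limits of cross-validation as a risk estimate. Our target is instead the size of the selector's error. Kneip (1994) bounds the excess loss of $C_L$ from above for ordered smoothers, and Tibshirani and Rosset (2019) study the related excess optimism. We know of no earlier minimax rate for estimating $R_n$.

The closest impossibility results are those of Leeb and Pötscher (2008) on distributions after selection among parametric models. Our Theorem 2.3(ii) rests on a near tie, as theirs do.

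Several other ideas are borrowed. The use of ordering follows Kneip. The unbiased variance estimates are in the spirit of Bellec and Zhang (2021). Section 4 exploits the opposite reactions of $\hat h$ and $\hat h_0$ to the noise, discussed by HHM and by Hall and Johnstone. The mixture in Section 6 is of the type used by Ingster (1997), and the iterated logarithm arises as in adaptive testing (Spokoiny 1996).

## 2. Statement of results

We make the following assumptions.

a) The errors are independent $\mathcal N(0,\sigma^2)$, and $\sigma$ is known.

b) The matrices $A_h$ share an orthonormal eigenbasis. Apart from a bounded number of eigenvalues identically equal to 1, their eigenvalues are $\varphi(h\omega_j)$, $1\le j\le n'$, where $\omega_j\asymp j$ uniformly in $j$ and $n$.

c) $\varphi\in C^2[0,\infty)$, $\varphi(0)=1$, $\varphi'(0)=0$, and $\varphi'<0$ on $(0,\infty)$. For an integer $k\ge2$, $-\varphi''(x)\asymp x^{k-2}$ as $x\to0$. For $l=0,1,2$, $\varphi^{(l)}(x)=O(x^{-2-l})$ as $x\to\infty$.

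d) $0<\epsilon<1/(2k+1)$.

Smoothing splines of odd degree $k-1$ on a quasi-uniform design satisfy b) and c) with $\varphi(x)=1/(1+x^k)$; see Utreras (1988) for the eigenvalue bounds.

In the *periodic setting*, $x_i=i/n$, the basis is the real Fourier basis, and $\omega_j=2\pi\lceil j/2\rceil$. If $\varphi$ is the Fourier transform of a kernel, the smoother convolves the rescaled kernel with the trigonometric interpolant of the data. This differs from the usual periodic kernel estimate by aliasing terms. Examples with $k=2$ are the Gaussian kernel, the kernel $e^{-|x|}/2$, and the compactly supported kernel $\frac32(1-|x|)_+^4(1+4|x|)$ of Wendland (2005).

Let $\theta_j$ and $z_j=\theta_j+\xi_j$, $j\le n'$, be the coordinates of $\mathbf m/\sigma$ and $\mathbf y/\sigma$. The Sobolev balls are

$$\Theta_n(\beta,Q)=\Big\{\theta:\ \sum j^{2\beta}\theta_j^2\le nQ\Big\},\qquad Q>0 .$$

For $\beta=0$ no smoothness is imposed.

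We use the parameter $t=h^{-1/2}\in T_n=[n^{\epsilon/2},n^{(1-\epsilon)/2}]$ and write $a_j(t)=\varphi(\omega_j/t^2)$. Up to terms free of $t$, the functions $n\Delta/\sigma^2$ and $n\,\mathrm{CL}/\sigma^2$ equal

$$F_1(t)=\sum(a_jz_j-\theta_j)^2,\qquad F_2(t)=\sum\{(1-a_j)^2z_j^2+2a_j-1\}.$$

Their minimizers are $\hat t_0$ and $\hat t$. Both have mean $M=B+V$, where $B=\sum(1-a_j)^2\theta_j^2$ and $V=\sum a_j^2\asymp t^2$.

Put $Z_i=F_i-M$. For a pair $t,u$, let $\delta_j=a_j(t)-a_j(u)$ and $\bar a_j=(a_j(t)+a_j(u))/2$. Then

$$\begin{aligned}Z_1(t)-Z_1(u)&=2\sum\delta_j\{\bar a_j(\xi_j^2-1)-(1-2\bar a_j)\theta_j\xi_j\},\\ Z_2(t)-Z_2(u)&=-2\sum\delta_j(1-\bar a_j)\{\xi_j^2-1+2\theta_j\xi_j\},\end{aligned}\tag{2.1}$$

with variances

$$s_1^2=4\sum\delta_j^2\{2\bar a_j^2+(1-2\bar a_j)^2\theta_j^2\},\qquad s_2^2=4\sum\delta_j^2(1-\bar a_j)^2(2+4\theta_j^2).$$

The function $s(t,u)=\max(s_1,s_2)$ satisfies the triangle inequality. Define $\hat s_i^2$ by replacing $\theta_j^2$ with $z_j^2-1$, and let $\hat s^2=\max(\hat s_1^2,\hat s_2^2,0)$. With $t_0$ any minimizer of $M$, put

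$$\Psi=\sup_{t\ne t_0}\Big[\log|t-t_0|-\tfrac12d(t)^2\Big]_+,\qquad d(t)=\frac{M(t)-M(t_0)}{s(t,t_0)},$$

$$\hat\Psi=\sup_{t\ne\hat t}\Big[\log|t-\hat t|-\tfrac12\hat d(t)^2\Big]_+,\qquad \hat d(t)=\frac{F_2(t)-F_2(\hat t)}{\hat s(t,\hat t)},$$

where $\hat d=\infty$ if $\hat s=0$.

**Theorem 2.1.** *Under a)–d), uniformly over $\Theta_n(0,Q)$,*

$$\log R_n=\Psi+O\big((\log\log n)^3\big).$$

**Theorem 2.2.** *Assume a)–d) and let $0\le\beta\le k$. Put $\gamma=\min\{1/(2\beta+1),1-\epsilon\}$ and $\lambda_n=(\frac\gamma2\log n\log\log n)^{1/2}$. Let $\eta>0$.*

*(i) With the infimum over all positive estimates, possibly randomized,*

$$\liminf_{n\to\infty}\ \inf_{\hat R_n}\ \sup_{\Theta_n(\beta,Q)}P\big(|\log(\hat R_n/R_n)|>(1-\eta)\lambda_n\big)\ge\tfrac12 .$$

*(ii) The estimate $\hat R_n=\exp(\hat\Psi-\lambda_n)$ satisfies*

$$\sup_{\Theta_n(\beta,Q)}P\big(|\log(\hat R_n/R_n)|>(1+\eta)\lambda_n\big)\to0 .$$

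Rare events can dominate $R_n$. For fixed curves we therefore also consider the bounded functional $\pi_n=E\min(1,|\hat h/\hat h_0-1|)$.

**Theorem 2.3.** *Assume a)–d) in the periodic setting. Let $\varpi$ be positive and nondecreasing on $(0,\infty)$, with $\varpi(x)/x\to\infty$ as $x\to0$. Let $\mathcal M_\varpi$ be the class of periodic $C^{k-1}$ curves with $|m^{(k-1)}(x)-m^{(k-1)}(x')|\le\varpi(|x-x'|)$ for $x\ne x'$.*

*(i) For every sequence of estimates $\hat R_n$ there is a fixed $m\in\mathcal M_\varpi$ such that, for every $A>0$,*

$$\limsup_n P\big(|\log(\hat R_n/R_n)|>A\sqrt{\log n}\big)\ge\tfrac12 .$$

*(ii) There is $c_0>0$ such that, for every sequence of estimates $\hat\pi_n$, some fixed $m\in\mathcal M_\varpi$ has $\limsup_nP(|\hat\pi_n-\pi_n|>c_0)\ge c_0$.*

*(iii) In contrast, if $m$ is periodic and nonconstant and $m^{(k-1)}$ is Lipschitz, then $\log R_n=O(\log\log n)$ and $\pi_n\to0$.*

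## 3. Fluctuations of the loss and of the criterion

From now on $L=\log n$, $n$ is large, and $\|\theta\|^2\le nQ$. The positive constants $c,C$ depend only on $\varphi$ and on the constants in b). The symbols $O$, $o$ and the words "$n$ large" may also depend on $\epsilon,\beta,Q$. In Sections 3–5 they are uniform in $\theta$.

For a pair $t,u$, write

$$r=|t-u|,\qquad \nu=\max(t,u),\qquad \rho(t,u)=r+|M(t)-M(u)|/\nu .$$

**Lemma 3.1.** *All the $\delta_j$ have the sign of $t-u$, and:*

*(i) $|\delta_j|\le C(r/\nu)(1-\bar a_j)$, $\ |\delta_j|\le Cr/\sqrt j$, and $\sum|\delta_j|\le C\nu r$.*

*(ii) If $\nu^2\le j\le2\nu^2$, then $|\delta_j|\ge cr/\nu$ and $c\le\bar a_j\le1-c$.*

*(iii) $\sum\delta_j^2(1+\theta_j^2)\le C\rho^2$ and $cr\le s_i\le C\rho$. The increment of $Z_1-Z_2$ has variance at least $cr^2$.*

Proof: With $x=\omega_j/t^2$, assumption c) gives

$$0<ta_j'(t)=2x|\varphi'(x)|\le C\min\{1-\varphi(x),\,x^{-1/2},\,x^{-2}\}.$$

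Integration gives (i). For its first bound when $r>\nu/2$, use $|\delta_j|\le2(1-\bar a_j)$ instead.

In (ii), the smaller of the two arguments of $\varphi$ lies in a fixed compact subset of $(0,\infty)$. The ratio of the two arguments is at least $1+r/\nu$. This gives both claims.

Since the $\delta_j$ have a common sign, (i) yields $\sum\delta_j^2\le Cr^2$ and

$$\sum\delta_j^2\theta_j^2\le C\frac r\nu|B(t)-B(u)|\le C\frac r\nu\big(|M(t)-M(u)|+C\nu r\big)\le C\rho^2 .$$

The lower bounds in (iii) follow from (ii), by keeping only the terms in $\xi_j^2-1$ in (2.1). ■

Let $X=\sum\{p_j(\xi_j^2-1)+p_j'\xi_j\}$ have variance $\varsigma^2$, and put $p^*=\max|p_j|$. Its cumulant of order $l\ge3$ is at most $\frac12l!\,\varsigma^2(2p^*)^{l-2}$ in absolute value. Bernstein's inequality therefore gives

$$P(|X|>\varsigma x+p^*x^2)\le2e^{-x^2/2}.\tag{3.1}$$

If $p^*/\varsigma=O(n^{-\epsilon/2})$, Cramér's theorem under a cumulant bound (Saulis and Statulevičius 1991, Chapter 2) gives

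$$P(X\le-\varsigma x)\sim\Phi(-x)\quad\text{uniformly for }0\le x\le L,\tag{3.2}$$

where $\Phi$ is the normal distribution function. For the increments (2.1) we have $p^*\le Cr/\nu\le Crn^{-\epsilon/2}$.

**Lemma 3.2.** *There is an event $\Omega$, with $P(\Omega^c)\le e^{-cL^2}$, on which, for all $t,u\in T_n$ and $i=1,2$,*

$$|Z_i(t)-Z_i(u)|\le L\rho(t,u)+1/n,\qquad|\hat s(t,u)-s(t,u)|\le L^{-3}\rho(t,u)+1/n .$$

Proof: We have $\hat s_i^2-s_i^2=\sum p_j(\xi_j^2-1+2\theta_j\xi_j)$ with $0\le p_j\le16\delta_j^2$. By Lemma 3.1, both $\varsigma$ and $p^*$ are at most $C\rho^2/\nu$ for this variable. Also $|\hat s-s|\le\max_i|\hat s_i^2-s_i^2|^{1/2}$.

Apply (3.1) with $x=cL$ to these variables and to (2.1), at all pairs of a grid of mesh $n^{-10}$. Then intersect with the event $\|\xi\|^2\le2n$. On that event $Z_i,s_i^2,\hat s_i^2$ and $\rho$ are Lipschitz with constant $O(n)$, so the bounds extend to all pairs. ■

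Now take $u=t_0$ and write

$$r(t)=|t-t_0|,\quad s(t)=s(t,t_0),\quad g(t)=M(t)-M(t_0),\quad D_i(t)=F_i(t)-F_i(t_0).$$

On $\Omega$,

$$|D_i(t)-g(t)|\le Lr(t)+g(t)/4+1 .\tag{3.3}$$

Call $\mathcal C=\{t:r(t)\ge1,\ g(t)\le8Lr(t)\}$ the set of *competitors*. On $\mathcal C$ we have $s_i\asymp r$ and $d\le CL$. If $r(t)\ge1$ and $t\notin\mathcal C$, then $d(t)\ge cL$, so $t$ does not contribute to $\Psi$. For such $t$, moreover, $D_i(t)\ge g(t)/2\ge4Lr(t)$ on $\Omega$.

For $L^{-3}\le\eta\le1$, an *$\eta$-cell* is a set $\{(1+\eta)^l\le r<(1+\eta)^{l+1}\}$, $l\ge0$, on one side of $t_0$. At most $CL/\eta$ such cells meet $T_n$. Competitors $t,u$ in the same cell satisfy

$$\rho(t,u)\le2\eta\,r(u).\tag{3.4}$$

**Lemma 3.3.** *Let $S\subset\{r\ge1\}$ be nonrandom, and let $D$ be $D_1$, $D_2$ or $\bar D=(D_1+D_2)/2$. Let $U$ be the event that $D(t)\le L^{-2}r(t)$ for some $t\in S$.*

*There is a nonrandom set of at most $CL^4$ points of $S\cap\mathcal C$ such that, on $\Omega\cap U$, one of them satisfies $D(u)\le CL^{-2}r(u)$. Moreover*

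$$P(\Omega\cap U)\le CL^4\sup_{t\in S}e^{-\kappa d(t)^2/2},$$

*with $\kappa=1$ for $D_1$ and $D_2$, and $\kappa=1+c$ for $\bar D$.*

Proof: On $\Omega$, only competitors can realize $U$. In each $L^{-3}$-cell meeting $S\cap\mathcal C$, choose a point $u$ of the intersection at which $g$ is within $1/n$ of its infimum there. For any other $t$ in that intersection, Lemma 3.2 and (3.4) give $D(u)\le D(t)+CL^{-2}r(u)$. This proves the first claim.

By the parallelogram identity and Lemma 3.1(iii), $\operatorname{var}\bar D\le s^2-cr^2$. So in all three cases $\operatorname{var}D\le s^2/\kappa$ on $\mathcal C$. Apply (3.1) at each chosen point with $x=(\sqrt\kappa\,d(u)-CL^{-2})_+$, and recall that $d(u)\le CL$. ■

## 4. The accuracy is governed by the strongest competitor

Proof of Theorem 2.1: *Upper bound.* We have $D_2(\hat t)\le0$, $D_1(\hat t_0)\le0$ and $e^{-d^2/2}\le e^\Psi/r$. Lemma 3.3 with $S=\{r\ge x\}$ gives

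$$P\big(\Omega,\ \max\{r(\hat t),r(\hat t_0)\}\ge x\big)\le CL^4e^\Psi/x,\qquad x\ge1 .\tag{4.1}$$

Integrating up to $\sqrt n$ gives $R_n^{\rm band}\le CL^5e^\Psi$.

Let $\mathcal E=F_1(\hat t)-F_1(\hat t_0)$ be the excess loss, and put $G=M(\hat t)-M(\hat t_0)$. On $\Omega$, both $\mathcal E\ge0$ and $F_2(\hat t)-F_2(\hat t_0)\le0$ are within $L|\hat t-\hat t_0|+|G|/4+1$ of $G$. Hence $\mathcal E\le3(L|\hat t-\hat t_0|+1)$. Since $E\mathcal E^2=O(n^2)$, the event $\Omega^c$ is negligible. Thus

$$R_n^{\rm loss}\le CL\,R_n^{\rm band}\le CL^6e^\Psi .\tag{4.2}$$

*Lower bound.* By (4.2) it is enough to treat $R_n^{\rm loss}$, and we may suppose that $\Psi\ge(\log L)^3$. The supremum defining $\Psi$ is attained at some $t_*\in\mathcal C$. Write $r_*=r(t_*)$ and $d_*=d(t_*)$. Then $r_*\ge e^\Psi$, $d_*^2\le L$, and

$$d(t)^2\ge d_*^2+2\log(r(t)/r_*)\quad\text{for all }t\ne t_0 .\tag{4.3}$$

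Let $S=\{r\ge r_*/L^3\}$. By (3.3), on $\Omega$,

$$D_i(t)\ge-2r_*/L^2\quad\text{for }t\notin S .\tag{4.4}$$

*Case 1: $d_*^2\ge(\log L)^{3/2}$.* Choose $i$ such that $D_i(t_*)$ has standard deviation $s(t_*)$. By (3.2), the event $U_*=\{D_i(t_*)\le-r_*/L\}$ has probability at least $cL^{-1}e^{-d_*^2/2}$.

Let $U$ be the event of Lemma 3.3 for $\bar D$ and $S$. By (4.3),

$$P(\Omega^c\cup U)\le e^{-cL^2}+CL^4e^{-(1+c)(d_*^2-6\log L)/2}=o(P(U_*)).$$

Work on $(\Omega\cap U_*)\setminus U$. If $\hat t\in S$, then $\mathcal E\ge D_1(\hat t)\ge2\bar D(\hat t)\ge r_*/L^5$. If $\hat t\notin S$, then (4.4) forces $i=1$, and $\mathcal E\ge D_1(\hat t)-D_1(t_*)\ge r_*/(2L)$. Therefore $E\mathcal E\ge cL^{-6}e^\Psi$.

*Case 2: $d_*^2<(\log L)^{3/2}$.* We change the noise level so as to push $\hat t$ and $\hat t_0$ in opposite directions. Let $\iota$ be the sign of $t_*-t_0$, and let $\nu_*=\max(t_*,t_0)$. Put

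$$v_j=(\log L)/\sqrt j\quad\text{if }\nu_*^2L^{-12}\le j\le2\nu_*^2L^{12},\qquad v_j=0\quad\text{otherwise}.$$

Under $\tilde P$, let the $\xi_j$ be independent $\mathcal N(0,1-\iota v_j)$. The Kullback–Leibler divergence satisfies $\mathrm{KL}(\tilde P,P)\le C\sum v_j^2\le C(\log L)^3$. For every event $U'$,

$$\tilde P(U')\log\{1/P(U')\}\le\mathrm{KL}(\tilde P,P)+\log2 .\tag{4.5}$$

In particular $\tilde P(\Omega)\to1$. Under $\tilde P$ the variances of the $D_i(t)$ are multiplied by $1+o(1)$, and (3.1) applies after centering. The means become

$$\tilde ED_1=g-2\iota\sum\delta_j\bar a_jv_j,\qquad\tilde ED_2=g+2\iota\sum\delta_j(1-\bar a_j)v_j .\tag{4.6}$$

Let $D^*=D_2$ on the side of $t_0$ containing $t_*$, and $D^*=D_1$ on the other side. Then $\tilde ED^*\ge g$ everywhere. Take $t\in S\cap\mathcal C$. Its value $\nu=\max(t,t_0)$ satisfies $\nu\ge\max(t_0,r(t))\ge\nu_*/(2L^3)$. There are two possibilities.

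- If $\nu\le\nu_*L^6$, Lemma 3.1(ii) gives $\tilde ED^*(t)\ge c\,r(t)\log L$.
- If $\nu>\nu_*L^6$, then $r(t)\ge r_*L^6/2$, and (4.3) gives $d(t)^2\ge12\log L-2$.

Either way, (3.1) gives $\tilde P(D^*(t)\le CL^{-2}r(t))\le L^{-5}$. Apply the first claim of Lemma 3.3 on each side of $t_0$. It follows that $D^*>0$ throughout $S$, with $\tilde P$-probability tending to one. Since $D_2(\hat t)\le0$, this and (4.4) imply $D_1(\hat t)\ge-2r_*/L^2$.

On the other hand, $D_1(t_*)$ has mean at most $(Cd_*-c\log L)r_*$ and standard deviation at most $Cr_*$ under $\tilde P$. Hence $\tilde P(\mathcal E\ge r_*)\to1$. By (4.5), $E\mathcal E\ge r_*e^{-C(\log L)^3}$, which completes the proof. ■

## 5. An estimate that attains the bound

Proof of Theorem 2.2(ii): By Theorem 2.1 it suffices to show that, uniformly over $\Theta_n(\beta,Q)$,

$$-O_P(\sqrt L)\le\hat\Psi-\Psi\le(2+o_P(1))\lambda_n .\tag{5.1}$$

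*Step 1: competitors satisfy $r(t)=O(n^{\gamma/2})$.* This is trivial if $\gamma=1-\epsilon$. Otherwise, $1-\varphi(x)\le Cx^\beta$ gives $M(t_0)\le M(n^{\gamma/2})=O(n^\gamma)$. The claim then follows from $ct^2\le M(t)\le M(t_0)+8Lr(t)$, which holds on $\mathcal C\cup\{t_0\}$.

*Step 2: a maximal inequality.* With probability tending to one,

$$\zeta:=\sup_{t\in\mathcal C}\frac{|D_2(t)-g(t)|}{s(t)}\le(1+o(1))\sqrt{2\log L}.\tag{5.2}$$

To see this, choose one competitor in each $(1/\log L)$-cell meeting $\mathcal C$. At these $CL\log L$ points or fewer, apply (3.1) with $x^2=2\log L+4\log\log L$.

Next choose one competitor in each $L^{-3}$-cell meeting $\mathcal C$, and link it to the point chosen in its coarse cell. By (3.4) and (3.1) with $x^2=10\log L$, the increments of $Z_2$ along all links are $O(r/\sqrt{\log L})$. By Lemma 3.2, the increments between competitors within a fine cell are $O(r/L^2)$. Finally, $s$ varies by a factor $1+o(1)$ over the competitors of a coarse cell. This proves (5.2).

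*Step 3: replacing $t_0$ by $\hat t$.* Work on $\Omega$ and put $\hat r=1+r(\hat t)$. By (3.3),

$$g(\hat t)\le CL\hat r,\qquad 0\le-D_2(\hat t)\le L\hat r,\qquad s(\hat t,t_0)\le C\hat r .$$

Call $t$ *far* if $r(t)\ge L^3\hat r$. For such $t$ we have $|t-\hat t|=r(t)(1+O(L^{-3}))$ and $\rho(t,\hat t)\le C(r(t)+n^{-\epsilon/2}g(t))$.

If $t$ is far and $t\notin\mathcal C$, then $F_2(t)-F_2(\hat t)\ge g(t)/2$. Lemmas 3.1 and 3.2 give $\hat d(t)\ge cL$, so $t$ does not contribute to $\hat\Psi$.

If $t$ is far and $t\in\mathcal C$, then $\hat s(t,\hat t)=s(t)(1+O(L^{-3}))$. Consequently

$$\hat d(t)=D_2(t)/s(t)+O(L^{-2}).\tag{5.3}$$

*Step 4: the upper bound in (5.1).* By (4.1), $\hat r\le L^5e^\Psi$ with probability tending to one. Points that are not far then contribute at most $\Psi+C\log L$.

A far point with a positive contribution has $\hat d(t)^2\le\gamma L+O(1)$, by Step 1. It also has $d(t)\le\hat d(t)+\zeta+1$, by (5.3). Its contribution is thus at most

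$$\Psi+(\zeta+1)\hat d(t)+\tfrac12(\zeta+1)^2+1\le\Psi+(1+o(1))\sqrt{2\gamma L\log L}.$$

The last square root equals $2\lambda_n$.

*Step 5: the lower bound in (5.1).* We may suppose that $\Psi>10\log L$. Let $t_*$ attain $\Psi$. If $t_*$ is far, (5.3) gives $\hat d(t_*)\le d(t_*)+O_P(1)$, because $t_*$ is nonrandom. As $d(t_*)\le\sqrt L$, we get $\hat\Psi\ge\Psi-O_P(\sqrt L)$.

If $t_*$ is not far, then $r(\hat t)\ge r(t_*)/(2L^3)\ge1$, so $\hat t\in\mathcal C$. In that case $\hat d(t_0)=-D_2(\hat t)/\hat s(t_0,\hat t)\le2\zeta$. Taking $t=t_0$ in the definition of $\hat\Psi$ gives $\hat\Psi\ge\Psi-C\log L$. ■

## 6. Many competitors: the lower bound

Choose integers $q\ge1$, $\Lambda$ and $N_0$, depending on $n$, and put $N_i=N_0\Lambda^i$. We require

$$\Lambda\to\infty,\quad\Lambda\le L,\quad\Lambda^q=n^{o(1)},\quad N_0=n^{\gamma+o(1)},\quad N_{q+1}\le n^{1-\epsilon},$$

where $\gamma>\epsilon$. The construction starts from a base vector $\theta^\circ$, with squared bias $B^\circ$, of one of two kinds.

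(I) $\theta^\circ=0$.

(II) The setting is periodic, $\theta^\circ$ comes from a fixed nonconstant trigonometric polynomial, and $N_0=\lceil n^{1/(2k+1)}\rceil$.

The symbols $O$ and $o$ may now depend on this polynomial, but $c$ and $C$ do not.

For $b\in[0,\bar b]^q$, add $\sqrt{b_iN_i}$ to coordinate number $N_i$ of $\theta^\circ$, for each $i\le q$. The constant $\bar b$ is chosen below. Up to an additive constant,

$$M(t)=V(t)+B^\circ(t)-\sum_ib_iN_iw_i(t),\qquad w_i=1-(1-a_{N_i})^2 .\tag{6.1}$$

Here $0\le w_i\le1$, $w_i(\sqrt{N_i})\ge c$, and $|w_i^{(l)}(t)|\le Ct^{4-l}/N_i^2$ for $l=0,1,2$. Fix $\bar b$ so that $\bar bN_iw_i(\sqrt{N_i})\ge2V(\sqrt{N_i})$ for all $i$ and $n$.

Cut $T_n$ at the points $t^2=N_i\sqrt\Lambda$, $0\le i<q$, into closed intervals $W_0,\dots,W_q$.

**Lemma 6.1.** *For every $b$, the function $M$ has a unique minimizer $t_0=t_0(b)$ on $W_0$, and $t_0^2+B^\circ(t_0)=O(N_0)$. Define $g,r,s$ relative to this point. Then, uniformly in $b$ and $i\ge1$,*

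$$g\ge cr^2\ \text{ on }W_0,\qquad g=(1+o(1))V-b_iN_iw_i\ \text{ on }W_i .\tag{6.2}$$

*Moreover, $b$ can be chosen so that $t_0$ minimizes $M$ on $T_n$, $\Psi=O(1)$, and each $W_i$, $i\ge1$, contains a point $t_i$ with*

$$t_i^2\asymp N_i,\qquad d(t_i)=\sqrt{2\log r(t_i)}\sim\sqrt{\gamma L}.$$

Proof: On $W_0$, the $l$th derivative of the sum in (6.1) is $o(t^{2-l})$. In case (I), Lemma 3.1(ii) gives $V'\ge ct$, hence $M'\ge ct$ on $W_0$. In case (II), $B^\circ$ is convex on $T_n$, by c). With $f=\varphi^2$, a Riemann sum shows that, uniformly on $T_n$,

$$V''(t)\to\frac1\pi\int_0^\infty(6xf'+4x^2f'')\,dx=\frac2\pi\int_0^\infty f\,dx>0 .\tag{6.3}$$

Hence $M''\ge c$ on $W_0$. In both cases $t_0$ is unique, and therefore continuous in $b$, and $g\ge cr^2$ on $W_0$. Comparison with $t=\sqrt{N_0}$ gives $t_0^2+B^\circ(t_0)=O(N_0)$.

On $W_i$, the terms of index below $i$ in (6.1) total at most $CN_{i-1}$. Those of index above $i$, if any, total at most $Ct^4/N_{i+1}$. Both totals are $o(t^2)$, as is $N_0$. This proves (6.2). Since $N_iw_i\le C\min(N_i,t^4/N_i)$, it also gives $|g|\le Ct^2$ and $s\asymp r\sim t$ on $W_i$.

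Now consider the continuous functions

$$G_i(b)=\min_{W_i}\big\{g-s\sqrt{2\log r}\big\},\qquad i=1,\dots,q .$$

By (6.2), $G_i>0$ when $b_i=0$, and $G_i<0$ when $b_i=\bar b$. The Poincaré–Miranda theorem states that continuous functions on a cube with these signs on opposite faces have a common zero. Take $b$ to be such a zero.

Then $g\ge0$ on $T_n$, and $W_1,\dots,W_q$ contribute nothing to $\Psi$. On $W_0$, Lemma 3.1(iii) and $g\ge cr^2$ give $d\ge cr$. Thus $\Psi=O(1)$. Finally, let $t_i$ attain the minimum in $G_i$. Then $g(t_i)=o(t_i^2)$, and (6.2) forces $t_i^2\asymp N_i$. ■

**Proposition 6.2.** *Let $q\to\infty$ and $0<\eta<1/3$. For any estimates $\hat R_n$ there are vectors $\theta^{(n)}$ at which*

$$P\Big(|\log(\hat R_n/R_n)|>(1-3\eta)\sqrt{\tfrac\gamma2L\log q}\Big)\ge\tfrac12-o(1).$$

*The difference $\theta^{(n)}-\theta^\circ$ is supported in $(N_0,N_{q+1}]$ and has norm at most $C\sqrt{N_q}$. In the periodic setting, the trigonometric polynomial with these coefficients can also be taken bounded by $C\sqrt{N_q}$.*

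Proof: Let $\theta$ be the vector chosen in Lemma 6.1, and let $P_0$ be its law. All estimates below are uniform in $i$.

*Step 1: one frequency band for each competitor.* Let $J_i=\{j:N_i/\sqrt\Lambda<j\le N_i\sqrt\Lambda\}$. These sets are disjoint. For the pair $(t_i,t_0)$, put

$$p_j=2\delta_j(1-\bar a_j)\in[0,1],\qquad\varsigma_i^2=\sum_{J_i}p_j^2(2+4\theta_j^2).$$

Indices below $J_i$ contribute at most $N_i/\sqrt\Lambda+CN_{i-1}+B^\circ(t_0)=o(N_i)$ to $\sum\delta_j^2(1+\theta_j^2)$. Indices above $J_i$ also contribute $o(N_i)$, since $\delta_j\le CN_i^2/j^2$.

On $J_i$ we have $a_j(t_0)=o(1)$, so $\bar a_j\le\frac12+o(1)$. Each term of $s_1^2$ with $j\in J_i$ is therefore at most $1+o(1)$ times the corresponding term of $s_2^2$. It follows that

$$s(t_i)\sim\varsigma_i\asymp\sqrt{N_i}.\tag{6.4}$$

*Step 2: undetectable alternatives.* Let $\mu=(1-\eta)\sqrt{2\log q}$. Let $P_i$ have density $Y_i$ with respect to $P_0$, where

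$$Y_i\ \propto\ \exp\Big\{\frac\mu{\varsigma_i}\sum_{J_i}p_jz_j^2\Big\}.$$

Under $P_0$ the $Y_i$ are independent with mean 1. Fix $\alpha\in(1,2]$ with $\alpha(1-\eta)^2<1$. The cumulant bound of Section 3 gives $E_0Y_i^\alpha=\exp\{\alpha(\alpha-1)\mu^2/2+o(1)\}$.

For independent centered variables, $E|\sum X_i|^\alpha\le2\sum E|X_i|^\alpha$ (von Bahr and Esseen 1965). Hence

$$E_0\Big|\frac1q\sum_iY_i-1\Big|^\alpha\le Cq^{-(\alpha-1)\{1-\alpha(1-\eta)^2\}}\to0 .$$

So the total variation distance between $P_0$ and $\bar P=q^{-1}\sum P_i$ tends to zero.

For $j\in J_i$, define $v_j\ge0$ by $1+v_j=(1-2\mu p_j/\varsigma_i)^{-1}$. Under $P_i$ these $z_j$ are independent $\mathcal N((1+v_j)\theta_j,1+v_j)$. Thus $P_i$ is the mixture of laws in our model obtained from the random mean vector

$$\tilde\theta_j=(1+v_j)\theta_j+\sqrt{v_j}\,\xi_j'\quad(j\in J_i),\qquad\tilde\theta_j=\theta_j\quad(j\notin J_i),$$

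where the $\xi'_j$ are new independent standard normal variables.

*Step 3: the alternatives have a much larger $R_n$.* A tilde marks quantities computed for $\tilde\theta$, and probabilities in this step refer to $\xi'$. Put $e_j=\tilde\theta_j^2-\theta_j^2$.

We have $v_j\sim2\mu p_j/\varsigma_i$, so Lemma 3.1(i) gives $\sum v_j\le C\mu\sqrt{N_i}$. The band $J_i$ contains only one nonzero $\theta_j$, and its square is at most $\bar bN_i$. Direct calculation now gives

$$E\sum|e_j|\le C\mu\sqrt{N_i},\qquad E\sum p_je_j\sim\mu\varsigma_i,\qquad\operatorname{var}\sum p_je_j\le C\mu\varsigma_i .$$

Hence, with probability tending to one,

$$\sum|e_j|\le L^{1/13}\sqrt{N_i},\qquad\sum p_je_j=(1+o(1))\mu\varsigma_i .\tag{6.5}$$

Assume (6.5). By Lemma 3.1(i), $\tilde M-M$ is Lipschitz with constant $C\sum|e_j|/\sqrt j\le L^{1/3}$. Recall that $g\ge cr^2$ on $W_0$, and that $g\ge cr\sqrt{\gamma L}$ elsewhere. Any minimizer $\tilde t_0$ of $\tilde M$ therefore satisfies

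$$|\tilde t_0-t_0|\le CL^{1/3},\qquad 0\le\tilde M(t_0)-\tilde M(\tilde t_0)\le CL^{2/3}.$$

Also $|\tilde s(t_i,t_0)^2-s(t_i)^2|\le C\sum|e_j|$. With Lemma 3.1(iii) and the triangle inequality, these bounds give

$$\tilde s(t_i,\tilde t_0)=s(t_i)+O(L),\qquad\tilde M(t_i)-\tilde M(\tilde t_0)=g(t_i)-\sum p_je_j+O(L).$$

By (6.4) and (6.5), $\tilde d(t_i)=d(t_i)-(1+o(1))\mu$. Since $\log|t_i-\tilde t_0|=\frac12d(t_i)^2+o(1)$, we obtain $\tilde\Psi\ge(1-o(1))\mu\sqrt{\gamma L}$. Theorem 2.1 then yields

$$\log R_n(\theta)=o(\sqrt L),\qquad\log R_n(\tilde\theta)\ge\Gamma_n:=(1-2\eta)\sqrt{2\gamma L\log q}.$$

The stated norm bound follows from (6.5). In the periodic setting, the Gaussian polynomial with coefficients $\sqrt{v_j}\,\xi'_j$ has supremum $O_P((L\sum v_j)^{1/2})=o_P(\sqrt{N_i})$, by the Salem–Zygmund inequality (Kahane 1985, Chapter 6). The remaining coefficients of $\tilde\theta-\theta^\circ$ sum to at most $C\sqrt{N_q}$.

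*Step 4: conclusion.* By Step 2,

$$P_0(\log\hat R_n>\Gamma_n/2)+\bar P(\log\hat R_n\le\Gamma_n/2)\to1 .$$

One of the two terms is therefore at least $\frac12-o(1)$. If it is the first, take $\theta^{(n)}=\theta$. If it is the second, the same bound holds at some $\tilde\theta$ having all the properties of Step 3, and we take that vector. ■

Proof of Theorem 2.2(i): Use base (I), with $q=\Lambda=\lfloor L/(\log L)^2\rfloor$ and $N_0=\lfloor n^\gamma\Lambda^{-q-2}\rfloor$. Then $\log q\sim\log L$. The vectors of Proposition 6.2 satisfy $\sum j^{2\beta}\theta_j^2\le CN_{q+1}^{2\beta+1}=o(n)$, so they belong to $\Theta_n(\beta,Q)$ for large $n$. Since $\eta$ is arbitrary, the result follows. ■

## 7. Failure at a fixed curve

Proof of Theorem 2.3: *Continuity for fixed $n$.* The function $z\mapsto\min_tF_i$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, all minimizers give the same gradient in $z$.

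For $F_2$, two distinct minimizers then force $z=0$. For $F_1$, distinct minimizers $t,u$ force $(a_j(t)+a_j(u))z_j=\theta_j$ for all $j$, which describes a null set when $n'\ge3$. So $\hat t$ and $\hat t_0$ are almost surely unique, and $R_n$ and $\pi_n$ are continuous in $\theta$ by dominated convergence. By Fatou's lemma, an inequality of the form

$$P(\text{estimation error}>x)>p\tag{7.1}$$

at a given $n$ persists under small uniform changes of $m$.

*Part (i).* Apply Proposition 6.2 with base (II) and $q=\Lambda\to\infty$. The base curve is changed by a trigonometric polynomial $f_n$ of degree at most $N_{q+1}$, with $\|f_n\|_\infty\le C\sigma\sqrt{N_q/n}$. Bernstein's inequality for derivatives gives

$$\|f_n^{(l)}\|_\infty\le K_nN_0^{\,l-k}\quad(0\le l\le k),\qquad K_n=C\sigma\Lambda^{(q+1)(k+1/2)}.$$

Consequently

$$|f_n^{(k-1)}(x)-f_n^{(k-1)}(x')|\le2K_n\,\varpi(|x-x'|)\sup_{0<v\le1/N_0}\frac v{\varpi(v)} .$$

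Let $\|\cdot\|_\varpi$ be the $C^{k-1}$ norm plus the smallest constant in the $\varpi$-modulus condition. If $q$ grows slowly enough, then $\|f_n\|_\varpi\to0$.

Start from a nonconstant trigonometric polynomial $m_0$ with $\|m_0\|_\varpi\le\frac12$. Given $m_{l-1}$, use it as the base. We obtain $n_l>n_{l-1}$ and a trigonometric polynomial $m_l$, arbitrarily close to $m_{l-1}$ in this norm, at which

$$P\big(|\log(\hat R_{n_l}/R_{n_l})|>l\sqrt{\log n_l}\big)>\tfrac12-\tfrac1l .\tag{7.2}$$

This inequality has the form (7.1), so it persists within some uniform distance $\eta_l>0$ of $m_l$. Choose the steps so that

$$\|m_l-m_{l-1}\|_\varpi\le2^{-l-1}\min(1,\eta_1,\dots,\eta_{l-1}).$$

The limit $m$ lies in $\mathcal M_\varpi$ and satisfies (7.2) for every $l$.

*Part (ii).* Use base (II) with $q=1$ and $\Lambda\to\infty$ slowly. By (6.2) and continuity, there is $b\in[c,\bar b]$ for which $\min_{W_1}g=0$. Let $t_1$ attain this minimum. Define $b'$ by $\sqrt{b'N_1}=\sqrt{bN_1}-A$, with a constant $A$ to be chosen.

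By (6.2), there is an interval $I=[c\sqrt{N_1},C\sqrt{N_1}]$ such that $g\ge ct^2$ on $W_1\setminus I$, for both $b$ and $b'$. By (6.1), $g\ge cA\sqrt{N_1}$ on $I$ for $b'$. So $t_0$ is a global minimizer in both cases. By (3.3), on $\Omega$ each of $\hat t$ and $\hat t_0$ lies either in $I$, or within $CL$ of $t_0$, where $D_i\ge-CL^2$.

On $I$ we have $|M'|\le Ct$. Lemma 3.1(iii) then gives $\operatorname{var}Z_i'\le C$ there, and integration gives

$$E\sup_I|D_i-g|\le C\sqrt{N_1}.\tag{7.3}$$

It follows that $\pi_n(b')\le C/A+o(1)$.

For $b$, lower the variance of $\xi_j$ to $1-A'/\sqrt{N_1}$ for all $j\le2(\max I)^2$. The bound (7.3) still holds around the new means. By (4.6) and Lemma 3.1(ii), $D_2$ now has mean at least $cA'\sqrt{N_1}$ on $I$, and $D_1(t_1)$ has mean at most $-cA'\sqrt{N_1}$. For a large constant $A'$, the event

$$\{D_2>0\text{ on }I,\ \ D_1(t_1)<-\sqrt{N_1}\}$$

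therefore has probability at least $\frac12$ under the modified law. The divergence is at most $CA'^2$, so by (4.5) the event has probability at least $c$ under the true law. On its intersection with $\Omega$, $\hat t$ is near $t_0$ and $\hat t_0\in I$, so $\hat h/\hat h_0>2$.

Thus $\pi_n(b)\ge4c_1$ for a constant $c_1>0$. Choose $A$ so that $\pi_n(b')\le c_1$ for large $n$. The two standardized mean vectors are at distance $A$. At one of them, any estimate of $\pi_n$ therefore errs by more than $c_1$ with probability at least $\Phi(-A/2)$. Neither $c_1$ nor $A$ depends on the base polynomial, so the induction of part (i) applies.

*Part (iii).* Since $m^{(k)}\in L^2$, we have $\sum j^{2k}\theta_j^2=O(n)$. Also $\sum_{j>J}\theta_j^2=o(nJ^{-2k})$ as $J\to\infty$, uniformly in $n$. As $m$ is nonconstant, $B(t)\asymp nt^{-4k}$.

Put $N=n^{1/(2k+1)}$. Then $M(t_0)=O(N)$. For a small $\delta>0$ depending on $m$, we have $g(t)\ge N$ whenever $t^2\le\delta N$.

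For $t^2\ge\delta N$, the terms of $B$ with $j\le ct^2$ have nonnegative second derivative. The others contribute $O(t^{-2}\sum_{j>ct^2}\theta_j^2)=o(1)$ to $B''$. By (6.3), $M''\ge c$ in this range.

Hence $r^2=O(g)$ on all of $T_n$, which gives $\Psi=O(1)$ as in Lemma 6.1. By (4.2), $R_n=O(L^6)$. By (4.1), both $\hat t/t_0$ and $\hat t_0/t_0$ tend to 1 in probability, so $\pi_n\to0$. ■

## 8. Discussion and further remarks

**Remark 8.1.** *Relation to the consistency of randomization.* There is no conflict with Girard (2010), whose theorems concern a fixed smooth curve. In our setting, Theorem 2.2 with $\beta=k$ shows that consistency cannot be made uniform over a Sobolev ball of that smoothness. Theorem 2.3 with $k=2$ shows that pointwise consistency is already impossible for curves whose derivative has modulus $x\log(1/x)$ near zero. No change of the randomization scheme can avoid either conclusion.

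**Remark 8.2.** *Unknown smoothness.* The statistic $\hat\Psi$ involves neither $\beta$ nor $Q$. By (5.1), the estimate $e^{\hat\Psi}$ is within a factor 2 of the optimal exponent on each of the balls. It is also nearly conservative, since it understates $R_n$ by a factor of at most $\exp\{O_P(\sqrt{\log n})\}$.

**Remark 8.3.** *Limitations.* We have not treated GCV with unknown variance, local weight functions, non-Gaussian errors, or oscillating transfer functions such as that of the biweight kernel. The remainder in Theorem 2.1 becomes negligible only for very large $n$. The constant in Theorem 2.2 should therefore be read as an asymptotic limit, and not as a numerical rule for moderate samples.
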